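# Optimal Sensitivity of Graph Convolutions under the Probabilistic Error Model: Bernstein's Rate for Deletions, Markov's Rate for Additions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity bounds for graph convolutional neural networks (GCNNs) are usually linear in the error of the graph shift operator (GSO). Wang, Ollila and Vorobyov proved such bounds in expectation when edges are deleted with probability $\epsilon_1$ and added with probability $\epsilon_2$. This paper determines the smallest possible slope, up to absolute constants, for normalized adjacency GSOs and all $\epsilon_1,\epsilon_2\le 1/2$. For order-$K$ filters with frequency response bounded by one, the slope is $K$ if $\epsilon_2=0$ and $K+\min\{K^2,1/\epsilon_2\}$ if $\epsilon_2>0$. For the Simple Graph Convolution Network (SGCN), it is $\sqrt K$ and $\min\{K,1/\epsilon_2\}$, respectively. The known SGCN slope $K$ is therefore exactly optimal in the limit of rare additions, but it improves quadratically, on every graph, under random deletions alone. This improvement is false for deterministic deletions. It follows from a dimension-free inequality: random deletions move the square root of the Laplacian quadratic form by at most a constant times the expected GSO error.

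**Index Terms:** Sensitivity analysis, graph filter, graph shift operator, random edge perturbation, lower bound.

## I. Introduction

Graph convolutional neural networks alternate pointwise nonlinearities with graph filters, which are polynomials $h(S)=\sum_{k=0}^Kh_kS^k$ of a GSO $S$. Chebyshev networks [3] and the SGCN [4] are standard examples, and both use a normalized adjacency matrix. When the graph contains errors, a trained network runs on a different GSO $\hat S$. Sensitivity analysis converts the GSO error $\|\hat S-S\|$ into an output error. This paper determines the best rate for that conversion.

Wang, Ollila and Vorobyov [1] study the error model of [2], in which edges are independently deleted and added. For a normalized GSO, their Theorem 2 reads

$$
\mathbb E\|h(\hat S)-h(S)\|\le\Big(\sum_{k=1}^Kk|h_k|\Big)\,\mathbb E\|\hat S-S\|. \tag{1}
$$

Their network bounds apply the same estimate layer by layer. Inequality (1) is the average of a deterministic inequality from [5], so it makes no use of the independence of the edge errors.

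Other deterministic analyses give related slopes. In [6], the slope $K$ is obtained for the SGCN. In [7], the slope is expressed through Lipschitz conditions on the frequency response. For Chebyshev filters, Markov's inequality $|h'|\le K^2\max|h|$ leads to slopes quadratic in the order of each polynomial; see [8] for a recent use. In [9], certain bounded polynomials are shown to have error $O(K\|\hat S-S\|^{1/2})$, and error $O(K\|\hat S-S\|)$ if the spectrum avoids a neighborhood of $\pm1$. The latter is the rate of Bernstein's inequality $\sqrt{1-\lambda^2}\,|h'(\lambda)|\le K\max|h|$. However, a normalized adjacency matrix always has the eigenvalue $1$ and may have many eigenvalues near it.

Randomness has been exploited for different quantities. In [10], the mean-square error for a fixed signal is bounded in terms of the link loss probability. In [11], the signal is random and the perturbation is fixed. In [12], $\|\hat S-S\|$ itself is bounded for random subgraphs of large minimum degree. Spectral sparsification [13] gives relative Laplacian bounds, with a logarithmic dependence on the graph size, and [14] transfers such bounds to filters. To our knowledge, the optimal slope in (1) has not been determined.

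We make three contributions.

*1. A stronger GSO error bound.* Under random deletions, the square roots of the quadratic forms of $I\pm S$ change by $O(\mathbb E\|\hat S-S\|)$ in expectation, uniformly over unit signals (Theorem 1). There is no condition on the size, degrees or spectral gap of the graph.

*2. The optimal slope.* We determine the order of the best slope in (1), for bounded filters and for the SGCN, throughout $\epsilon_1,\epsilon_2\le1/2$ (Theorem 2). Deletions give Bernstein's rate $K$, and rare additions give Markov's rate $K^2$.

*3. A lower bound for every filter.* At a fixed deletion probability, the best slope of each individual filter is $\max_\lambda\sqrt{1-\lambda^2}\,|h'(\lambda)|$, up to a factor $O(\log 2K)$ (Theorem 3).

**Outline.** Sections II and III introduce the tools and the problem. Section IV bounds the GSO error, and Section V treats filters and networks. Section VI gives the extremal examples, and Section VII concludes. The longer proofs are in the appendices.

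**Notation.** The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. The Chebyshev polynomials are $T_j(\cos\theta)=\cos j\theta$, and $\|h\|_\infty=\max_{|\lambda|\le1}\|h(\lambda)\|$. Throughout, $K\ge1$.

## II. Preliminaries

**GSO.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $N$ nodes, adjacency matrix $A$ and degrees $k_v$. Fix a self-loop weight $\gamma\in[0,1]$, and set

$$
d_v=k_v+\gamma,\qquad D=\operatorname{diag}(d_v),\qquad S=D^{-1/2}(A+\gamma I)D^{-1/2}.
$$

The cases $\gamma=0$ and $\gamma=1$ are the two normalized GSOs of [1]. We allow isolated nodes and give them $S_{vv}=1$. Then $\|S\|=1$, and $S$ is continuous in $\gamma$. Since our constants do not depend on $\gamma$, upper bounds need only be proved for $\gamma>0$. The off-diagonal part of $S$ is denoted $S^\circ$; it satisfies $\|S^\circ\|\le1$.

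**Filters and GCNN.** A filter may have matrix coefficients, in which case $h(S)=\sum_kh_k\otimes S^k$. An $L$-layer GCNN computes

$$
X_\ell=\sigma_\ell\Big(\sum_{k=0}^KS^kX_{\ell-1}H_{\ell k}\Big),\qquad \ell=1,\dots,L.
$$

The linear part of layer $\ell$ acts on $\operatorname{vec}X_{\ell-1}$ as $h_\ell(S)$, where $h_\ell(\lambda)=\sum_k\lambda^kH_{\ell k}^\top$.

**Known inequalities.** We use the following results.

- **(T1)** Crouzeix–Palencia [15]. For a complex square matrix $Y$ and a matrix-valued polynomial $h$, we have $\|h(Y)\|\le(1+\sqrt2)\max_{\|x\|=1}\|h(x^*Yx)\|$.
- **(T2)** Bernstein and Jackson [16]. If $\deg h\le K$ and $|w-1|+|w+1|=2\cosh t$ with $t\ge0$, then $\|h(w)\|\le e^{Kt}\|h\|_\infty$. If $\theta\mapsto f(\cos\theta)$ is $1$-Lipschitz, then some polynomial $p$ of degree at most $n$ has $\|f-p\|_\infty\lesssim1/n$.
- **(T3)** Kearns–Saul [17]. A centered Bernoulli variable $\xi$ with parameter $\epsilon\le1/2$ satisfies, for all real $\theta$,
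$$
\ln\mathbb Ee^{\theta\xi}\le\frac{(1-2\epsilon)\theta^2}{4\ln((1-\epsilon)/\epsilon)}\le\frac{\theta^2}{4\ln(1/\epsilon)}.
$$
The middle term is read as a limit at $\epsilon=1/2$.
- **(T4)** Lieb–Tropp [18, Lemma 3.4]. For independent symmetric random matrices, $\mathbb E\operatorname{tr}\exp(\sum Y_i)\le\operatorname{tr}\exp(\sum\ln\mathbb Ee^{Y_i})$.
- **(T5)** Finner [19]. If events $B_v$ are determined by independent variables, each used by at most two events, then $\Pr(\bigcap B_v)\le\prod\Pr(B_v)^{1/2}$.
- **(T6)** Kolmogorov [20, Theorem 5.2.2]. Let $Y$ be a sum of independent centered variables bounded by $2$, with standard deviation $s$. If $z$ is sufficiently large and $z/s$ sufficiently small, then $\Pr(Y\ge zs)\ge e^{-z^2}$.

## III. Problem Formulation

### A. Probabilistic Graph Error Model

Each edge is deleted with probability $\epsilon_1$, and each non-edge is added with probability $\epsilon_2$, independently over unordered pairs. We assume $\epsilon_1,\epsilon_2\in[0,1/2]$, not both zero. This range contains all the experiments of [1]. The perturbed graph has adjacency matrix $\hat A$, degree matrix $\hat D$ including the loop weight, and GSO $\hat S$. Put

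$$
E=\hat S-S,\qquad \eta=\mathbb E\|E\|.
$$

### B. Optimal Slope

For fixed $\epsilon_1,\epsilon_2,\gamma$, define

$$
\kappa(h)=\sup_{\mathcal G:\ \eta>0}\frac{\mathbb E\|h(\hat S)-h(S)\|}{\mathbb E\|\hat S-S\|}.
$$

This is the smallest number that can replace $\sum k|h_k|$ in (1). Let $\kappa_K$ be the supremum of $\kappa(h)$ over filters with $\deg h\le K$ and $\|h\|_\infty\le1$. Our upper bounds on $\kappa_K$ allow matrix coefficients, and our lower bounds use scalar filters.

## IV. Expected Bound for the GSO Error

A bounded polynomial is steepest near $\pm1$. We therefore use a distance that magnifies errors at the ends of the spectrum. For real symmetric contractions $S,\hat S$, define the *root distance*

$$
\rho(\hat S,S)=\max_{\nu=\pm1}\ \max_{\|x\|=1}\Big|\,\|(I-\nu\hat S)^{1/2}x\|-\|(I-\nu S)^{1/2}x\|\,\Big|.
$$

By the triangle inequality in $\mathbb R^2$, real and complex $x$ give the same value. For the same reason, the distance between direct sums is the largest distance between their blocks. Factoring a difference of squares gives

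$$
\|E\|/3\le\rho(\hat S,S)\le\|E\|^{1/2}. \tag{2}
$$

On average, random deletions put every graph at the lower end of this range.

**Theorem 1 (Root distance).** If $\epsilon_2=0$ and $\epsilon_1\le1/2$, then every graph satisfies

$$
\mathbb E\,\rho(\hat S,S)\lesssim\mathbb E\|\hat S-S\|.
$$

*Proof.* Given in Appendix A. ∎

By the min–max principle, the ordered eigenvalues of the two GSOs satisfy $\mathbb E\max_i|(1-\hat\lambda_i)^{1/2}-(1-\lambda_i)^{1/2}|\lesssim\eta$. Weyl's inequality gives only $\sqrt\eta$.

**Remark 1 (Why is randomness needed?).** Join two $n$-cliques by a perfect matching with adjacency matrix $P$, and delete the matching. Then $E=(\hat S-P)/(n+\gamma)$ has norm $\delta=2/(n+\gamma)$. The vector that equals $1$ on one clique and $-1$ on the other has eigenvalue $1-\delta$ before the deletion and $1$ after it. Hence $\rho=\|E\|^{1/2}$. Moreover, $\|h(\hat S)-h(S)\|/\|E\|\ge|h'(1)|-o(1)$, where $|h'(1)|$ is $K$ for $\lambda^K$ and $K^2$ for $T_K$. Thus the deletion slopes below do not hold for individual realizations.

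## V. GCNN Sensitivity

### A. Graph Filter Sensitivity

The root distance controls filters at Bernstein's rate.

**Lemma 1.** For real symmetric contractions $S,\hat S$ and $\deg h\le K$,

$$
\|h(\hat S)-h(S)\|\le50\,\|h\|_\infty\min\{K\rho(\hat S,S),\ K^2\|E\|\}.
$$

*Proof.* Given in Appendix B. ∎

For additions, we need the fact that a graph with a small spectral gap must have a large GSO error. Let $\lambda_*$ be the norm of $S$ on the orthogonal complement of $D^{1/2}\mathbf 1$.

**Proposition 1.** If $\gamma>0$, $N\ge102$ and $\lambda_*>0.99$, then $\eta\gtrsim\epsilon_2$.

*Proof.* Given in Appendix C. ∎

We can now state the main result.

**Theorem 2 (Optimal slope).** Uniformly in $K,\epsilon_1,\epsilon_2$ and $\gamma$,

$$
\kappa_K\asymp\begin{cases}K,&\epsilon_2=0,\\ K+\min\{K^2,1/\epsilon_2\},&\epsilon_2>0,\end{cases}
\qquad
\kappa(\lambda^K)\asymp\begin{cases}\sqrt K,&\epsilon_2=0,\\ \min\{K,1/\epsilon_2\},&\epsilon_2>0.\end{cases}
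$$

Moreover, for every $\epsilon_1$, we have $\kappa(\lambda^K)\to K$ as $\epsilon_2\downarrow0$.

*Proof.* The upper bounds are proved in Appendix D, and the lower bounds are Propositions 2 and 3. ∎

Under deletions, one may therefore replace $\sum k|h_k|$ in (1) by $C\sum\sqrt k\,|h_k|$ or by $CK\|h\|_\infty$. For $h=T_K$, the slope in (1) is at least $K2^{K-1}$, every deterministic slope is at least $K^2$, and the slope under random deletions is $O(K)$. The jump at $\epsilon_2=0$ is possible because $\kappa$ is a supremum over graphs of all sizes.

The next theorem describes individual scalar filters. Put $\|h\|_B=\max_{|\lambda|\le1}\sqrt{1-\lambda^2}\,|h'(\lambda)|$.

**Theorem 3 (Individual filters).** If $\epsilon_2=0$, then every real polynomial of degree at most $K$ satisfies

$$
\sqrt{\epsilon_1\ln(1/\epsilon_1)}\;\|h\|_B\ \lesssim\ \kappa(h)\ \lesssim\ \ln(2K)\,\|h\|_B.
$$

*Proof.* Combine Appendix D with Proposition 2. ∎

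### B. Multilayer GCNN Sensitivity

**Corollary 1.** Let each $\sigma_\ell$ act entrywise, be $C_\ell$-Lipschitz, and vanish at zero. Then

$$
\mathbb E\sup_{X_0\ne0}\frac{\|\hat X_L-X_L\|_F}{\|X_0\|_F}\le L\,\kappa_K\,\eta\prod_{\ell=1}^LC_\ell\|h_\ell\|_\infty.
$$

*Proof.* We have $\|X_\ell\|_F\le C_\ell\|h_\ell\|_\infty\|X_{\ell-1}\|_F$ and

$$
\|\hat X_\ell-X_\ell\|_F\le C_\ell\|h_\ell\|_\infty\|\hat X_{\ell-1}-X_{\ell-1}\|_F+C_\ell\|h_\ell(\hat S)-h_\ell(S)\|\,\|X_{\ell-1}\|_F.
$$

Unroll the recursion and take expectations. ∎

The factor $\kappa_K$ is already necessary for one layer with the identity activation. We make no claim of optimality in $L$.

### C. Specification for SGCN

**Corollary 2.** Let $\sigma$ be $C_\sigma$-Lipschitz in the spectral norm, as assumed in [1]. The smallest $b_K$ for which

$$
\mathbb E\|\sigma(\hat S^KXH)-\sigma(S^KXH)\|\le b_K\,C_\sigma\|X\|\|H\|\,\eta
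$$

holds for all $\mathcal G,X,H,\sigma$ is $\kappa(\lambda^K)$. It has order $\sqrt K$ under deletions and tends to $K$ as $\epsilon_2\downarrow0$.

*Proof.* Submultiplicativity gives $b_K\le\kappa(\lambda^K)$. For the converse, take $X=H=I$ and the identity activation. ∎

Theorem 3 of [1] gives $b_K\le K$. The constant displayed in [1, Corollary 2] omits this factor $K$. Corollary 2 above shows that a growing factor is necessary, even without additions.

## VI. Extremal Examples

### A. Edge Deletions

The examples consist of exponentially many disjoint copies of a dense graph on $2n$ nodes. There are enough copies that one of them loses unusually many edges across a cut. There are few enough that every copy still has GSO error $O(n^{-1/2})$.

**Proposition 2.** Let $\epsilon_2=0$.

(a) $\kappa(\lambda^K)\gtrsim\sqrt K$ and $\kappa_K\gtrsim K$.

(b) $\kappa(h)\gtrsim\sqrt{\epsilon_1\ln(1/\epsilon_1)}\,\|h\|_B$ for every real polynomial $h$.

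### B. Edge Additions

Additions between two disjoint cliques move an eigenvalue away from $1$ by the full size of the GSO error.

**Proposition 3.** Let $\epsilon_2>0$ and $\beta=(1-\epsilon_1-\epsilon_2)/(1-\epsilon_1+\epsilon_2)$.

(a) $\kappa(h)\ge|h(1)-h(\beta)|/(1-\beta)$ for every real polynomial $h$. In particular, $\kappa(\lambda^K)\gtrsim\min\{K,1/\epsilon_2\}$ and $\kappa_K\gtrsim\min\{K^2,1/\epsilon_2\}$.

(b) $\kappa_K\gtrsim K$.

Both propositions are proved in Appendix E.

## VII. Conclusion and Discussion

We have determined how far the linear sensitivity bound of [1] can be improved for normalized GSOs. With rare additions, independent errors are as harmful, per unit of GSO error, as adversarial ones. With deletions alone, independence reduces the optimal slope to the order of its square root.

The absolute constants are large and have not been optimized, so the results describe growth in $K$ and do not improve (1) numerically at small orders. The deletion examples are exponentially large, and graphs of size polynomial in $K$ may admit smaller slopes. We have not treated probabilities above $1/2$, nor decided whether the logarithm in Theorem 3 is necessary.

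## Appendix A: Bound on the Root Distance

Write $\epsilon=\epsilon_1$, $q=1-\epsilon\ge1/2$ and $\omega=\ln(1/\epsilon)$. Isolated nodes of $\mathcal G$ form an unperturbed block, so we discard them. Set $\tau=4\eta>0$. Since $\rho\le\sqrt2$, we may assume $\tau<1/2$. Markov's inequality gives

$$
\Pr(\|E\|>\tau)\le1/4. \tag{3}
$$

Let $\chi_e$ indicate that edge $e$ is deleted. Put $\xi_e=\chi_e-\epsilon$ and $\zeta_v=\sum_{e\ni v}\xi_e$. Define the diagonal matrix $\Gamma=(\hat D/(qD))^{1/2}$. Then

$$
\Gamma_v^2=1+\frac{\epsilon\gamma-\zeta_v}{qd_v},\qquad|\Gamma_v-1|\le\frac{2|\zeta_v-\epsilon\gamma|}{d_v}. \tag{4}
$$

Let $F_{uv}=\chi_{uv}S^\circ_{uv}$. On deleted edges $E_{uv}=-F_{uv}$, so every column of $F$ has norm at most $\|E\|$.

Lemmas 2 and 3 extract information about the graph from the number $\eta$. Lemma 4 is a concentration inequality that can use this information without reference to $N$.

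**Lemma 2.** We have $\epsilon\|D^{-1/2}S^\circ\|\le\eta$ and $\mathbb E\|(\Gamma-I)S^\circ\|\lesssim\eta$.

*Proof.* By Cauchy–Schwarz,

$$
\|D^{-1/2}Fx\|^2\le\sum_u\frac{k_u}{d_u}\sum_vF_{uv}^2x_v^2\le\|E\|^2\|x\|^2.
$$

Since $\mathbb EF=\epsilon S^\circ$, the first claim follows. Next, put $Z_{uv}=S^\circ_{uv}(\zeta_u-\xi_{uv})/d_u$. Then

$$
\operatorname{diag}\Big(\frac{\zeta_u-\epsilon\gamma}{d_u}\Big)S^\circ=Z+D^{-1}F-\epsilon(1+\gamma)D^{-1}S^\circ.
$$

By (4) and $D\succeq I$, it remains to prove $\mathbb E\|Z\|\lesssim\eta$.

Fix a partition $\mathcal V=V_1\cup V_2\cup V_3$, and let the subscript $12$ denote the $V_1\times V_2$ block. For $u\in V_1$, let $z_u$ count the deleted edges from $u$ to $V_3$. For adjacent $u\in V_1$ and $v\in V_2$,

$$
\hat S_{uv}=(1-\chi_{uv})(d_u-z_u-b)^{-1/2}(d_v-b')^{-1/2}.
$$

Here $b$ counts deleted edges from $u$ to $V_1\cup V_2$, and $b'$ counts deleted edges at $v$, both excluding $uv$. The variables $\chi_{uv},b,b'$ and the vector $z$ are independent. The law of $b$ depends only on $u$, and that of $b'$ only on $v$. Hence

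$$
\mathbb E[\hat S_{12}\mid z]=q\operatorname{diag}(f_u(z_u))\,A_{12}\operatorname{diag}(g_v),
$$

where $g_v\ge d_v^{-1/2}$ and $|f_u(i)-f_u(j)|\ge|i-j|/(2d_u^{3/2})$.

Let $z'$ be an independent copy of $z$. By Jensen's inequality, the two conditional expectations differ by at most $2\eta$ in expected norm. Multiplying on both sides by diagonal contractions gives

$$
\mathbb E\big\|\operatorname{diag}\big((z_u-z'_u)/d_u\big)S^\circ_{12}\big\|\le8\eta.
$$

Jensen's inequality lets us replace $z'$ by $\mathbb Ez$. Pad the resulting block with zeros and average over a uniformly random partition. The term $\xi_{uw}S^\circ_{uv}/d_u$ appears with probability $1/27$ if $w\ne v$, and never if $w=v$. The average is therefore $Z/27$, and $\mathbb E\|Z\|\le216\eta$. ∎

Call an edge $e=uv$ *heavy* if $S_e:=S_{uv}>\tau$, and *light* otherwise. Write $S^\circ=S_{\rm l}+S_{\rm h}$ accordingly. Define

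$$
s_v^2=\frac1{k_v}\sum_w(S_{\rm l})_{vw}^2,\qquad \mu_v=\frac{\tau^2}{s_v^2}\ge1,\qquad\mathcal T=\{2^j\tau:j\ge0\}\cap(0,4].
$$

Statements about $\mu_v$ refer only to nodes with $s_v>0$.

**Lemma 3.**

(a) The singular values $\beta_i$ of $S_{\rm h}$ satisfy $\epsilon\sum_i\beta_i\le\tau$.

(b) $\sum_v\epsilon^{2\mu_v}\le1$.

(c) $|\mathcal T|\le\epsilon^{-6\mu_v}$ for each $v$.

*Proof.* (a) By (3), no heavy edge is deleted with probability at least $3/4$. So each heavy edge $e$ is the only deleted heavy edge with probability at least $3\epsilon/4$, and then $\|E\|\ge S_e$. These events are disjoint, which gives $\eta\ge\frac34\epsilon\sum_{e\text{ heavy}}S_e$. The triangle inequality for the nuclear norm gives $\sum\beta_i\le2\sum_{e\text{ heavy}}S_e$.

(b) Let $m_v=\min\{k_v,\lfloor\mu_v\rfloor+1\}\le2\mu_v$. Suppose that the $m_v$ edges at $v$ with the largest values $S_e$ are all deleted. If $m_v=k_v$, then $v$ becomes isolated and $E_{vv}\ge1/2>\tau$. Otherwise, column $v$ of $F$ has squared norm at least $m_vs_v^2>\tau^2$. In both cases $\|E\|>\tau$. Thus (3) and (T5) give $3/4\le\prod_v(1-\epsilon^{m_v})^{1/2}$, and so $\sum_v\epsilon^{m_v}\le2\ln(4/3)<1$.

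(c) The variable $R=\sum_w\chi_{vw}(S_{\rm l})_{vw}^2\le\|E\|^2$ has mean $\epsilon k_vs_v^2$ and variance at most $\tau^2\mathbb ER$. If $\mathbb ER\ge4\tau^2$, Chebyshev's inequality gives $\Pr(R>\tau^2)\ge5/9$, contradicting (3). Hence $k_v\le4\mu_v/\epsilon$. The event that $v$ becomes isolated shows that $\tau\ge2\epsilon^{k_v}$. Therefore

$$
|\mathcal T|\le k_v\log_2(1/\epsilon)+2\le2k_v/\epsilon\le8\mu_v/\epsilon^2\le\epsilon^{-6\mu_v}.\qquad∎
$$

The next lemma is a Bernoulli tail version of van Handel's dimension-free form of Rudelson's inequality [21, Theorem 7.1]. We give a direct proof.

**Lemma 4.** Let $r_v$ be fixed vectors with $\|r_v\|\le\alpha_v$. For each edge $e=uv$, let $p_e=r_u\pm r_v$, and suppose that $\sum_ep_ep_e^\top\preceq4I$. Then, for $y>0$,

$$
\Pr\Big(\Big\|\sum_e\xi_ep_ep_e^\top\Big\|\ge y\Big)\le2\sum_{v:\ \alpha_v>0}\epsilon^{\,y^2/(16\alpha_v^2)}.
$$

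*Proof.* Work in the span of the $r_v$, and order the positive $\alpha_v$ decreasingly. Let $\Pi_v$ project onto the orthogonal complement of $\operatorname{span}(r_1,\dots,r_{v-1})$ in $\operatorname{span}(r_1,\dots,r_v)$. Each $\Pi_v$ has rank at most one. Set $T=\sum_v\alpha_v^{-2}\Pi_v$. The ordering gives $r_v^\top Tr_v\le1$. Thus $c_e=T^{1/2}p_e$ satisfies $\|c_e\|\le2$ and $\sum_e(c_ec_e^\top)^2\preceq16T$.

If $\sum\xi_ep_ep_e^\top$ has an eigenvalue at least $y$, then by congruence $\sum\xi_ec_ec_e^\top-yT$ has a nonnegative eigenvalue. By (T3) and (T4), for $\theta>0$ this has probability at most

$$
\mathbb E\operatorname{tr}\exp\Big(\theta\sum_e\xi_ec_ec_e^\top-\theta yT\Big)\le\operatorname{tr}\exp\big((4\theta^2/\omega-\theta y)T\big).
$$

Choose $\theta=y\omega/8$, and repeat the argument with $-\xi_e$. ∎

*Proof of Theorem 1.* Fix $\nu\in\{1,-1\}$, and put $\mathcal L=I-\nu S$ and $\hat{\mathcal L}=I-\nu\hat S$. For $y=D^{1/2}\phi$,

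$$
y^\top\mathcal Ly=\sum_{uv\in\mathcal E}(\phi_u-\nu\phi_v)^2+(1-\nu)\gamma\|\phi\|^2. \tag{5}
$$

Orient the edges, and define $B$ by $(By)_{uv}=\phi_u-\nu\phi_v$. Then $B^\top B\preceq\mathcal L\preceq2I$.

**Step 1: Smoothing.** The diagonal $\Lambda$ of $\mathcal L$ satisfies $\Lambda\succeq I/2$, and (5) gives $\mathcal L\preceq2\Lambda$. Consider one Jacobi iteration,

$$
M=I-\Lambda^{-1}\mathcal L=\nu\Lambda^{-1}S^\circ.
$$

We have $\mathcal L^{1/2}M=(I-\mathcal L^{1/2}\Lambda^{-1}\mathcal L^{1/2})\mathcal L^{1/2}$, and the first factor is a contraction. Consequently,

$$
\|\mathcal L^{1/2}Mx\|\le\|\mathcal L^{1/2}x\|,\qquad\|x-Mx\|\le3\|\mathcal L^{1/2}x\|,\qquad\|M\|\le2. \tag{6}
$$

Let $\Xi=\operatorname{diag}(\xi_e)$, and set

$$
Y_t=BM(\mathcal L+t^2I)^{-1/2},\qquad U=\max_{t\in\mathcal T}\ t\,\|Y_t^\top\Xi Y_t\|.
$$

By (6), $\|Y_t\|\le1$. Steps 2 and 3 show that $\mathbb EU\lesssim\tau$.

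**Step 2: Light edges.** The splitting $S^\circ=S_{\rm l}+S_{\rm h}$ induces $Y_t=Y_{\rm l}+Y_{\rm h}$. The $i$th singular value of $Y_{\rm h}$ is at most $3\beta_i/t$. Let $\Pi$ project onto the span of its right singular vectors with singular value at most one, including its kernel. Put

$$
P_t=Y_{\rm l}\Pi=(Y_t-Y_{\rm h})\Pi,\qquad Q_t=Y_t-P_t=Y_{\rm h}\Pi+Y_t(I-\Pi).
$$

Then $\|P_t\|\le2$. Row $uv$ of $P_t$ is $(r_u-\nu r_v)^\top$, where $r_v^\top$ is row $v$ of $\nu D^{-1/2}\Lambda^{-1}S_{\rm l}(\mathcal L+t^2I)^{-1/2}\Pi$. In particular, $\|r_v\|\le2s_v/t$.

Apply Lemma 4, a union bound over $\mathcal T$, and Lemma 3(b),(c). For $w\ge23$,

$$
\Pr\Big(\max_{t\in\mathcal T}t\|P_t^\top\Xi P_t\|\ge w\tau\Big)\le2\sum_v\epsilon^{(w^2/64-6)\mu_v}\le2^{9-w^2/64}.
$$

Integrating shows that this maximum has expectation $\lesssim\tau$.

**Step 3: Heavy edges.** The two summands of $Q_t$ are orthogonal in the Frobenius inner product, and $\|Y_t(I-\Pi)\|_F^2\le\operatorname{rank}(I-\Pi)$. Hence

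$$
\|Q_t\|_F^2\le\sum_i\min\{1,9\beta_i^2/t^2\}. \tag{7}
$$

Summing two geometric series gives $\sum_{t\in\mathcal T}t\min\{1,9\beta_i^2/t^2\}\le12\beta_i$. Since $\mathbb E|\xi_e|\le2\epsilon$, Lemma 3(a) yields

$$
\sum_{t\in\mathcal T}t\,\mathbb E\|Q_t^\top\Xi Q_t\|\le2\epsilon\sum_{t\in\mathcal T}t\|Q_t\|_F^2\le24\tau.
$$

Using $\min\{1,y^2\}\le y$ in (7) also gives $\epsilon\|Q_t\|_F^2\le3\tau/t$. The rows of $P_t$ have norm at most $4\tau/t$, and the $\xi_e$ are independent and centered. Thus

$$
\mathbb E\|P_t^\top\Xi Q_t\|_F^2\le\epsilon(4\tau/t)^2\|Q_t\|_F^2\le48(\tau/t)^3.
$$

It follows that $\sum_tt\,\mathbb E\|P_t^\top\Xi Q_t\|\lesssim\tau\sum_{j\ge0}2^{-j/2}\lesssim\tau$. Expanding $Y_t=P_t+Q_t$ now proves $\mathbb EU\lesssim\tau$.

**Step 4: Removing the smoothing.** Set

$$
W=U+\tau+\|E\|+\|(\Gamma-I)S^\circ\|.
$$

By Lemma 2 and the preceding steps, $\mathbb EW\lesssim\eta$.

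Take any real unit vector $x$. Put $y=Mx$, $\phi=D^{-1/2}y$, $a=\|\mathcal L^{1/2}x\|$ and $b=\|\mathcal L^{1/2}y\|\le a$. Since $\hat D^{-1/2}\Gamma y=\phi/\sqrt q$, identity (5) for the perturbed graph gives

$$
\|\hat{\mathcal L}^{1/2}\Gamma y\|^2=b^2-\frac1q(By)^\top\Xi By+\frac\epsilon q(1-\nu)\gamma\|\phi\|^2. \tag{8}
$$

Choose $t\in\mathcal T$ between $\max\{a,\tau\}$ and twice that number. Then

$$
|(By)^\top\Xi By|\le(U/t)(a^2+t^2)\le4U(a+\tau).
$$

By (5), $(1-\nu)\gamma\|\phi\|^2\le\sqrt2\,b\|\phi\|$. By Lemma 2, $\epsilon\|\phi\|\le2\eta$. So the last term in (8) is at most $\sqrt2\,\tau a$, and

$$
\big|\|\hat{\mathcal L}^{1/2}\Gamma y\|^2-b^2\big|\lesssim W(a+W).
$$

In particular, $\|\hat{\mathcal L}^{1/2}\Gamma y\|\lesssim a+W$. The diagonal matrices $\Gamma$ and $\Lambda$ commute, so $\|(\Gamma-I)y\|\le2W$. We may therefore replace $\Gamma y$ by $y$ in the last display, which gives $|y^\top Ey|\lesssim W(a+W)$. By (6),

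$$
|x^\top Ex-y^\top Ey|\le\|E\|\,\|x-y\|\,\|x+y\|\le9Wa.
$$

Writing $\hat a=\|\hat{\mathcal L}^{1/2}x\|$, we have shown that $|\hat a^2-a^2|\lesssim W(a+W)$. If $a\ge W$, use $|\hat a-a|\le|\hat a^2-a^2|/a$. If $a<W$, use $|\hat a-a|\le|\hat a^2-a^2|^{1/2}$. In both cases $|\hat a-a|\lesssim W$, simultaneously for all $x$. Take expectations and add the bounds for the two signs $\nu$. ∎

## Appendix B: Deterministic Filter Bound

*Proof of Lemma 1.* Normalize $\|h\|_\infty=1$, and let $\delta=\min\{K\rho,K^2\|E\|\}$. The claim is trivial unless $0<\delta<1$.

Take a complex number $z$ with $|z|\le1/\delta$ and a complex unit vector $x$. Put $s=x^*Sx$, $a=1-|s|$ and $u=z\,x^*Ex$. The definition of $\rho$ gives $|x^*Ex|\le\rho(2\sqrt a+\rho)$. Whichever term defines $\delta$, we obtain

$$
|u|\le2\sqrt a/K+1/K^2.
$$

We claim that $w=s+u$ satisfies $|w-1|+|w+1|\le2+9/K^2$. If $a<K^{-2}$, this follows from $|u|\le3/K^2$. Otherwise $|u|\le3\sqrt a/K$. Apply the inequality $|b+u|\le b+\operatorname{Re}u+|u|^2/(2b)$, valid for $b>0$, to $(1+s)+u$ and to $(1-s)-u$. The real parts cancel, and the sum is at most $2+|u|^2/a$. This proves the claim.

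Since $2\cosh t\ge2+t^2$, (T2) gives $\|h(w)\|\le e^3$. By (T1), the polynomial $f(z)=h(S+zE)-h(S)$ satisfies

$$
\|f(z)\|\le(1+\sqrt2)e^3+1<50\qquad\text{for }|z|\le1/\delta.
$$

As $f(0)=0$, the Schwarz lemma gives $\|f(1)\|\le50\delta$. ∎

## Appendix C: GSO Error Caused by Additions

*Proof of Proposition 1.* Suppose first that $S_{uu}=\gamma/d_u\ge0.01$ for some $u$. Then $d_u\le100$. With probability at least $2^{-100}\epsilon_2$, node $u$ keeps all its edges and gains another. On that event $|E_{uu}|\ge0.01/101$, so $\eta\gtrsim\epsilon_2$. We may therefore assume that $\|S-S^\circ\|<0.01$. In particular, no node is isolated.

Let $x\perp D^{1/2}\mathbf 1$ be an eigenvector whose eigenvalue has $|\lambda|>0.99$. Its positive and negative parts $x^\pm$ are nonzero, with supports $J^\pm$. If $\lambda>0$, then $Sx^\pm\ge\lambda x^\pm$ on $J^\pm$, so both diagonal blocks $S_{J^\pm,J^\pm}$ have norm at least $\lambda$. If $\lambda<0$, then $Sx^\mp\ge|\lambda|x^\pm$ on $J^\pm$. Multiplying the two resulting norm inequalities gives $\|S_{J^+,J^-}\|\ge|\lambda|$.

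In either case, the smaller support $J$ satisfies $|J|\le N/2$ and $\mu:=\|S^\circ_{J,\mathcal V}\|\ge0.98$. Choose nonnegative unit singular vectors $y$, supported on $J$, and $z$. They satisfy $S^\circ y=\mu z$, and $(S^\circ z)_u=\mu y_u$ for $u\in J$.

Let $k_u^*=N-1-k_u$. Define $\alpha_u=d_u\mathbb E[\hat A_{uv}/\hat d_u]$ for any neighbor $v$, and $\pi_u=\mathbb E[\hat A_{uv}/\hat d_u]$ for any non-neighbor $v$. If $k_u^*=0$, set $\pi_u=\epsilon_2/N$. From $\hat d_u\le N$ and $\mathbb E(1+\operatorname{Bin}(k,p))^{-1}\le1/((k+1)p)$, we get

$$
\epsilon_2/N\le\pi_u\le2\epsilon_2/d_u. \tag{9}
$$

The identity $\mathbb E\hat S_{uu}+k_u\alpha_u/d_u+k_u^*\pi_u=1$, together with $\mathbb E\hat S_{uu}\ge\gamma/d_u-\eta$, gives

$$
\alpha_u\le1-k_u^*\pi_u+2\eta. \tag{10}
$$

On edges of $\mathcal G$, the arithmetic–geometric mean inequality gives $\mathbb E\hat S_{uv}\le S_{uv}(\alpha_u+\alpha_v)/2$. On non-edges, it gives $y_uz_v\mathbb E\hat S_{uv}\le\frac38\pi_uy_u^2+\frac23\pi_vz_v^2$. Insert these bounds and (10) into $\mu-2\eta\le\mathbb E\,y^\top\hat S^\circ z$. With $n_v$ denoting the number of non-neighbors of $v$ in $J$, the result is

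$$
0\le4\eta+\sum_u\pi_uy_u^2k_u^*\Big(\frac38-\frac\mu2\Big)+\sum_v\pi_vz_v^2\Big(\frac23n_v-\frac\mu2k_v^*\Big).
$$

The first sum is nonpositive. Let $o_v$ count the neighbors of $v$ outside $J$. Then $n_v\le N/2$ and $k_v^*\ge n_v+N/2-1-o_v$, so the last bracket is at most $-N/10+o_v/2$. By (9),

$$
4\eta\ge\epsilon_2\Big(\frac1{10}-\sum_v\frac{z_v^2o_v}{d_v}\Big).
$$

Finally,

$$
\mu=\sum_{u\in J}\sum_{v\sim u}\frac{y_uz_v}{\sqrt{d_ud_v}}\le\frac12+\frac12\sum_vz_v^2\,\frac{k_v-o_v}{d_v}.
$$

Thus $\sum_vz_v^2o_v/d_v\le2(1-\mu)\le0.04$, and $\eta\ge0.015\,\epsilon_2$. ∎

## Appendix D: Upper Bounds on the Slope

**Deletions.** Theorem 1 and Lemma 1 give $\kappa(h)\lesssim K\|h\|_\infty$ whenever $\deg h\le K$. Note that $\kappa$ is a seminorm.

Let $R$ be a sum of $K$ independent uniform signs. The classical identity $\lambda^K=\mathbb E\,T_{|R|}(\lambda)$, as used by Carne [22], gives $\kappa(\lambda^K)\lesssim\mathbb E|R|\le\sqrt K$.

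For Theorem 3, observe that $\|h\|_B$ is the Lipschitz constant of $h(\cos\theta)$. By (T2), there are polynomials $p_j$ of degree at most $2^j$ with $\|h-p_j\|_\infty\lesssim2^{-j}\|h\|_B$. Take $p_{-1}=h(0)$, and take $p_j=h$ once $2^j\ge K$. Each difference satisfies $\kappa(p_j-p_{j-1})\lesssim\|h\|_B$. Summing gives $\kappa(h)\lesssim\ln(2K)\|h\|_B$.

**Additions.** Lemma 1 gives $\kappa_K\le50K^2$, and (1) gives $\kappa(\lambda^K)\le K$. It remains to prove $\kappa_K\lesssim K+1/\epsilon_2$ and $\kappa(\lambda^K)\lesssim1/\epsilon_2$. Let $\|h\|_\infty\le1$, so that the filter error is at most $2$.

If $N<102$, then $\|E\|$ is either zero or at least $1/N$, so the slope is bounded by a constant. If $N\ge102$ and $\lambda_*>0.99$, Proposition 1 bounds the slope by $2/\eta\lesssim1/\epsilon_2$.

Now let $\lambda_*\le0.99$. For realizations with $\|E\|\ge0.005$, the filter error is at most $400\|E\|$. For the others, both GSOs have a simple eigenvalue $1$, with projectors $\Pi$ and $\hat\Pi$. The matrices $S_0=S-\Pi$ and $\hat S_0=\hat S-\hat\Pi$ have norm at most $0.995$.

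A unit top eigenvector $\hat v$ of $\hat S$ satisfies $(I-S)\hat v=E\hat v$. Hence $\|\hat\Pi-\Pi\|\le100\|E\|$ and $\|\hat S_0-S_0\|\lesssim\|E\|$. The square root is Lipschitz on $[0.005,2]$, so $\rho(\hat S_0,S_0)\lesssim\|E\|$. We also have

$$
h(S)=h(S_0)+(h(1)-h(0))\otimes\Pi,
$$

and likewise for $\hat S$. Lemma 1 therefore bounds the filter error by $O(K\|E\|)$. For $h=\lambda^K$, use instead $\|\hat S_0^K-S_0^K\|\le K(0.995)^{K-1}\|\hat S_0-S_0\|\lesssim\|E\|$. ∎

## Appendix E: Lower Bounds on the Slope

We retain the notation $\epsilon,q,\omega,\xi_e,\zeta_v,\Gamma$ of Appendix A. Let $R$ be the symmetric matrix with entries $\xi_{uv}$ on edges and zeros elsewhere. Terms $O(\cdot)$ and $o(\cdot)$ refer to growing graph size and may depend on the fixed filter and parameters. Constants in $\lesssim$ remain absolute.

We use the Fejér filter of degree $K$, defined by $\Phi_K(\cos\theta)=(K+1)^{-2}|\sum_{j=0}^Ke^{ij\theta}|^2$. It satisfies $0\le\Phi_K\le\Phi_K(1)=1$. For $\lambda\in[-1/2,1]$,

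$$
1-\lambda^K\gtrsim\min\{1,K(1-\lambda)\},\qquad1-\Phi_K(\lambda)\gtrsim\min\{1,K^2(1-\lambda)\}. \tag{11}
$$

To check the second inequality, note that $\Phi_K(\cos\theta)\le1/4$ for $2\pi/(K+1)\le\theta\le\pi$. For smaller $\theta$, the quantity $1-\Phi_K(\cos\theta)$ is the average of $1-\cos((j-j')\theta)$ over $0\le j,j'\le K$. The pairs with $|j-j'|\le(K+1)/2$ contribute $\gtrsim K^2\theta^2$.

**Lemma 5.** There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, and let $\mathcal H$ have $2n$ nodes, all of degree at least $n/2$. Under deletions with $0<\epsilon\le1/2$, there is an event $\Omega$ of probability at least $1-\epsilon^{n/50}$ on which

$$
\|R\|\le8\sqrt n,\qquad\tfrac12\le\Gamma_v^2\le2\ \text{ for all }v,\qquad\|\Gamma^{-1}-I\|_F\lesssim1,\qquad\|E\|\lesssim n^{-1/2}.
$$

Consequently, with $m=\lfloor n/100\rfloor$, the disjoint union of $\lceil\epsilon^{-m}\rceil$ copies of $\mathcal H$ has $\eta\lesssim n^{-1/2}$.

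*Proof.* For a unit vector $x$, (T3) gives $\Pr(|x^\top Rx|\ge4\sqrt n)\le2\epsilon^{8n}$. The unit sphere has a $1/4$-net of size at most $9^{2n}\le\epsilon^{-7n}$. Thus $\Pr(\|R\|>8\sqrt n)\le2\epsilon^n$. Similarly, $\Pr(|\zeta_v|>k_v/4)\le2\epsilon^{n/32}$. Let $\Omega$ be the event that none of these deviations occurs. It has the stated probability for $n\ge n_0$.

On $\Omega$, (4) gives the bounds on $\Gamma_v$. Since $\|\zeta\|=\|R\mathbf 1\|\lesssim n$, it also gives $\|\Delta\|_F\lesssim1$ for $\Delta=\Gamma^{-1}-I$. From $\hat A=qA-R$,

$$
\hat S=\Gamma^{-1}S'\Gamma^{-1},\qquad S'=S-\frac1qD^{-1/2}RD^{-1/2}+\frac{\epsilon\gamma}qD^{-1}. \tag{12}
$$

Hence $\|S'-S\|\lesssim n^{-1/2}$. The rows of $S$ have norm $\lesssim n^{-1/2}$, so $\|\Delta S\|_F\lesssim n^{-1/2}$. The bound on $E$ follows from $E=\Gamma^{-1}(S'-S)\Gamma^{-1}+\Delta S\Gamma^{-1}+S\Delta$.

In the disjoint union, $\Omega$ fails in some copy with probability at most $2\epsilon^{n/100}$. Since $\|E\|\le2$ always, the bound on $\eta$ follows. ∎

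*Proof of Proposition 2(a).* Let $\mathcal H$ consist of two $n$-cliques joined by a matching of $m=\lfloor n/100\rfloor$ edges. We first bound its spectral gap.

For a function $\phi$ on the nodes, let $\bar\phi_1,\bar\phi_2$ be its means on the two cliques. Let $V$ be the sum of its squared deviations from these respective means, and put $Q=\sum_{uv\in\mathcal E}(\phi_u-\phi_v)^2$. The clique edges contribute $nV$ to $Q$. Summing along the matching gives $m(\bar\phi_1-\bar\phi_2)^2\le3Q$. Therefore

$$
\sum_vd_v(\phi_v-\bar\phi_1)^2\le(n+1)\big(V+n(\bar\phi_1-\bar\phi_2)^2\big)\lesssim nQ.
$$

Also $A\succeq-2I$. So, apart from the simple eigenvalue $1$, the GSO of $\mathcal H$ has spectrum in $[-1/2,1-c/n]$ for an absolute $c>0$.

Take $n=n_0K$ for $h=\lambda^K$, and $n=n_0K^2$ for $h=\Phi_K$. By (11), the second largest eigenvalue of $h(S)$ on $\mathcal H$ is at most $1-c'$ for an absolute $c'>0$.

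In the union from Lemma 5, some copy loses its whole matching with probability at least $1-1/e$. On that copy, $h(\hat S)$ has the eigenvalue $1$ at least twice. Weyl's inequality then gives a filter error of at least $c'$. Since $\eta\lesssim n^{-1/2}$, we conclude that $\kappa(h)\gtrsim\sqrt n$. ∎

*Proof of Proposition 2(b).* Fix $\lambda\in(-1,1)$, and let $n\to\infty$ through even integers. Put $a=\lfloor(n-1)(1+\lambda)/2\rfloor$ and $b=n-1-a$. Form $\mathcal H$ from two $a$-regular graphs on $n$ nodes, joined by a $b$-regular bipartite graph. Every node has $d_v=d=n-1+\gamma$.

Let $g_v=\pm1$ mark the two sides. Then $x=g/\sqrt{2n}$ is a unit eigenvector of $S$, with eigenvalue $\lambda_n=(a-b+\gamma)/d\to\lambda$.

On $\Omega$, we have $\|\Delta x\|=O(n^{-1/2})$. Taylor expansion of (4), with $\|\zeta\|=O(n)$, gives

$$
x^\top\Delta x=\frac1{4nqd}\sum_v\zeta_v+O(1/n).
$$

Substituting into (12), and using $\sum_v\zeta_v=2\sum_e\xi_e$, we obtain

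$$
x^\top Ex=\frac{Y}{nqd}+O(1/n),\qquad Y=\sum_{uv\in\mathcal E}(\lambda_n-g_ug_v)\xi_{uv}.
$$

The variance is

$$
\operatorname{Var}Y=\epsilon qn\big[a(1-\lambda_n)^2+b(1+\lambda_n)^2\big]=(1+o(1))\,\epsilon qn^2(1-\lambda^2).
$$

By (T6) with $z^2=m\omega$, the event $Y\ge\sqrt{m\omega\operatorname{Var}Y}$ has probability at least $\epsilon^m$ for large $n$. In the union from Lemma 5, with probability at least $1/2$, some copy satisfies both this event and $\Omega$. On that copy,

$$
x^\top Ex\gtrsim\sqrt{\epsilon\omega(1-\lambda^2)/n}.
$$

The spectral measure of $\hat S$ at $x$ has first and second moments about $\lambda_n$ equal to $x^\top Ex$ and $\|Ex\|^2=O(1/n)$. Taylor's theorem therefore gives

$$
x^\top(h(\hat S)-h(S))x=h'(\lambda_n)\,x^\top Ex+O(1/n).
$$

Divide by $\eta\lesssim n^{-1/2}$, let $n\to\infty$, and take the supremum over $\lambda$. ∎

*Proof of Proposition 3(a).* Take two disjoint $n$-cliques. Let $\Pi_1$ and $\Pi_2$ project onto $\mathbf 1$ and onto the vector that equals $\pm1$ on the two cliques. Then $S=\Pi_1+\Pi_2+o(1)$ in norm.

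By Hoeffding's inequality and the net argument above, with probability tending to one, $\|\hat A-\mathbb E\hat A\|=O(\sqrt n)$ and all perturbed degrees equal $(q+\epsilon_2+o(1))n$. Hence $\|\hat S-\Pi_1-\beta\Pi_2\|\to0$ in probability. Bounded convergence gives

$$
\eta\to1-\beta,\qquad\mathbb E\|h(\hat S)-h(S)\|\to|h(1)-h(\beta)|.
$$

The two stated consequences follow from (11), because $\beta\ge0$ and $1-\beta\asymp\epsilon_2$. Letting $\epsilon_2\downarrow0$, and recalling $\kappa(\lambda^K)\le K$, also proves the limit in Theorem 2. ∎

*Proof of Proposition 3(b).* Take $h=T_j$ with $j$ odd and $K/2\le j\le K$. Then $h(0)=0$, $|h'(0)|=j$ and $h(1)=1$.

If $\epsilon_1=0$, take the complete graph on $N$ nodes with the edge $\{1,2\}$ removed. The only possible error is to add that edge, in which case $\|E\|\le\|E\|_F\lesssim1/N$. The eigenvalue of the common eigenvector $e_1-e_2$ moves from $\gamma/(N-2+\gamma)$ to $(\gamma-1)/(N-1+\gamma)$, a change of at least $1/N$. Letting $N\to\infty$ gives $\kappa(h)\gtrsim j$.

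If $\epsilon_1>0$, take the complete graph on $N=2n\to\infty$ nodes. No edge can be added, so Lemma 5 applies. On $\Omega$, let $\Pi$ and $\hat\Pi$ project onto $\mathbf 1$ and $\Gamma\mathbf 1$, the top eigenvectors of $S$ and $\hat S$. Put $\hat S_0=\hat S-\hat\Pi$ and $r=\mathbb E[\|\hat S_0\|\,1_\Omega]$. We have $\|S-\Pi\|=O(1/N)$, and (4) gives

$$
\mathbb E\big[\|\hat\Pi-\Pi\|\,1_\Omega\big]\le\mathbb E\|(\Gamma-I)\mathbf 1\|/\sqrt N\lesssim\sqrt{\epsilon/N}.
$$

On $\Omega$, each deleted edge gives an entry of $\hat S_0$ of magnitude at least $1/(4N)$. With probability tending to one, at least $\epsilon N^2/4$ edges are deleted. Since $\|\hat S_0\|\ge\|\hat S_0\|_F/\sqrt N$, it follows that $r\gtrsim\sqrt{\epsilon/N}$. Hence $\eta\lesssim r$ for large $N$.

On $\Omega$, Weyl's inequality gives $\|\hat S_0\|=o(1)$. The second singular value of $h(\hat S)$ is therefore at least $j\|\hat S_0\|/2$, while that of $h(S)$ is $O(1/N)$. The expected filter error is at least $jr/2-O(1/N)\gtrsim K\eta$. ∎

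## References

[1] X. Wang, E. Ollila, and S. A. Vorobyov, "Graph convolutional neural networks sensitivity under probabilistic error model," *IEEE Trans. Signal Inf. Process. Netw.*, 2024; arXiv:2203.07831. Numbering follows the arXiv version.

[2] J. Miettinen, S. A. Vorobyov, and E. Ollila, "Modelling and studying the effect of graph errors in graph signal processing," *Signal Process.*, vol. 189, 2021.

[3] M. Defferrard, X. Bresson, and P. Vandergheynst, "Convolutional neural networks on graphs with fast localized spectral filtering," in *Proc. NeurIPS*, 2016.

[4] F. Wu *et al.*, "Simplifying graph convolutional networks," in *Proc. ICML*, 2019.

[5] R. Levie, E. Isufi, and G. Kutyniok, "On the transferability of spectral graph filters," in *Proc. SampTA*, 2019.

[6] H. Kenlay, D. Thanou, and X. Dong, "On the stability of graph convolutional neural networks under edge rewiring," in *Proc. ICASSP*, 2021.

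[7] F. Gama, J. Bruna, and A. Ribeiro, "Stability properties of graph neural networks," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[8] A. Bohra and V. Vijay, "ST-GFM: Spectral-temporal graph forecasting with measured perturbation bounds and masked spectral reconstruction," arXiv:2611.03512, 2026.

[9] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, "Quantum singular value transformation and beyond: Exponential improvements for quantum matrix arithmetics," in *Proc. STOC*, 2019.

[10] Z. Gao, E. Isufi, and A. Ribeiro, "Stability of graph convolutional neural networks to stochastic perturbations," *Signal Process.*, 2021; arXiv:2106.10526.

[11] N. Zhang, H. Kenlay, L. Zhang, M. Cucuringu, and X. Dong, "On the stability of graph convolutional neural networks: A probabilistic perspective," in *Proc. NeurIPS*, 2025.

[12] R. I. Oliveira, "Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges," arXiv:0911.0600, 2009.

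[13] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, vol. 40, 2011.

[14] S. Krishnagopal, "Spectral graph sparsification preserves representation geometry in graph neural networks," arXiv:2605.01136, 2026.

[15] M. Crouzeix and C. Palencia, "The numerical range is a $(1+\sqrt2)$-spectral set," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.

[16] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[17] M. Kearns and L. Saul, "Large deviation methods for approximate probabilistic inference," in *Proc. UAI*, 1998. For a full proof, see D. Berend and A. Kontorovich, "On the concentration of the missing mass," *Electron. Commun. Probab.*, vol. 18, 2013.

[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[19] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, 1992.

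[20] W. F. Stout, *Almost Sure Convergence*. Academic Press, 1974.

[21] R. van Handel, "Chaining, interpolation and convexity II: The contraction principle," *Ann. Probab.*, vol. 46, 2018.

[22] T. K. Carne, "A transmutation formula for Markov chains," *Bull. Sci. Math.*, vol. 109, 1985.
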